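\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{obs}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\Gu}{\mathtt{Gu}}
\newcommand{\gu}{\mathtt{gu}}
\newcommand{\Acc}{\mathtt{Acc}}
\newcommand{\Gaux}{G^{\mathrm{aux}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pb}[1]{\textup{\textbf{#1}}}

\title{Optimal Equilibria in Liquid Democracy\\ with Single-Peaked Preferences in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy, votes are passed along chains of delegations, and the delegations are in equilibrium when no voter can obtain a better representative on her own. We consider $n$ voters who may delegate to anyone and whose preferences are single-peaked on a given axis. Escoffier, Gilbert and Pass-Lanneau showed that an equilibrium minimizing the dissatisfaction, the maximum voting power or the abstention can be found in $O(n^3)$ time. We solve all three problems in $O(n+m)$ time, where $m<n^2$ is the total length of the voters' lists of acceptable representatives. For the first two problems we prove an unconditional matching lower bound. With random access to the lists, these two can nevertheless be approximated within any fixed factor $1+\eps$ in time nearly linear in $n$ (the second by a randomized algorithm), and the third can be solved exactly in $O(n\log n)$ time. If $k$ given voters are exempted from single-peakedness, dissatisfaction and abstention can be minimized in $O(3^k(n+m))$ time, whereas minimizing the maximum voting power is W[1]-hard in $k$. Finally, under single-peaked preferences, some sequence of $O(n^2)$ best responses leads from any state to an equilibrium.
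\end{abstract}

\section{Introduction}

\emph{Liquid Democracy} (LD) lets each member of an electorate choose between casting a ballot and entrusting it to someone else, who may pass it on in turn \cite{GA15}. The voter at the end of such a chain is the \emph{guru} of everyone on it. A voter chooses only the first link of her chain, so she may be unhappy with her guru and revise her choice. This leads to a game, whose equilibria can differ widely in how satisfied the voters are, how concentrated the power is, and how many ballots are lost.

For general preferences, even the existence of an equilibrium is NP-complete to decide \cite{EGP19}. Escoffier, Gilbert and Pass-Lanneau \cite{EGP20} therefore studied three restricted domains. Single-peaked preferences are the only one of the three on which they could optimize over equilibria efficiently; on the other two they proved NP-hardness. Their main algorithmic theorem (Theorem~3 of the arXiv version) minimizes each of the three criteria above in $O(n^3)$ time for $n$ voters on a given axis.

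In this work, we improve that theorem under the same hypotheses. We solve the three problems in time linear in the size of the input, even when voters list only the gurus they find acceptable. We then determine when the input has to be read in full, up to a constant factor. This is necessary for minimizing the dissatisfaction or the maximum voting power exactly. Given random access, it is not necessary for approximating them, or for minimizing the abstention. We also extend the theorem to electorates with a few known outliers, and we show that single-peaked voters can always reach an equilibrium by a suitable sequence of best responses.

\section{Related Work}

Delegation games were studied by Bloembergen et al.\ \cite{BGL19} for voters who care about the accuracy of their ballot. Escoffier et al.\ \cite{EGP19} introduced the ordinal model used here and related its equilibria to kernels of digraphs. In \cite{EGP20}, the same authors represented the equilibria of a single-peaked profile as paths in an auxiliary digraph. We start from this representation, and we know of no earlier improvement of their cubic bounds. G\"olz et al.\ \cite{GKMP18} minimized the maximum voting power in a model with no stability requirement.

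The digraphs that arise from single-peaked profiles always have a kernel, by a result of Prisner \cite{Pri94}. Francis et al.\ \cite{FHJ21} considered the larger class of reflexive interval digraphs. They find a kernel in linear time from an interval representation, and a smallest or largest kernel in $O(n(n+m))$ time for $n$ vertices and $m$ arcs. Our criteria are not functions of this digraph, as they depend on the rankings or on voters who are not vertices of it. Gadouleau and Kutner \cite{GK24} studied whether local updates can lead from every set of vertices to a kernel. They showed that this may fail, and is coNP-hard to decide, even in digraphs that have a kernel.

The techniques closest to ours come from multiwinner elections. Betzler et al.\ \cite{BSU13} computed Chamberlin--Courant committees for single-peaked voters by dynamic programming, and Sornat et al.\ \cite{SVX22} did so in almost linear time. The latter compute arc weights by sorting thresholds and taking partial sums. We use the same device in Lemma~\ref{lem:labels}. On its own, it would give quadratic bounds for our two additive criteria. For linear bounds on all three, we also show that the auxiliary digraph is sparse and that consecutive arcs can be combined by a monotone scan.

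Lastly, nearly single-peaked electorates were studied by Faliszewski et al.\ \cite{FHH14}. Misra et al.\ \cite{MSV17} handled a few outlying candidates by guessing which of them are elected, and Section~\ref{sec:nearly} begins with the same guess. Here each outlier is both a candidate and a voter, and the outcome must be stable for her too.

\section{Notations, Settings and Overview of the Results}

\subsection{Notations and Nash-Stable Delegation Functions}

We use the model of \cite{EGP20}, in which any voter may delegate to any other, and we write $\bot$ for abstention. The set of voters is $\N=\{1,\dots,n\}$, with $n\ge2$. A \emph{delegation function} is a map $d:\N\to\N\cup\{\bot\}$, and its set of gurus is $\Gu(d)=\{i : d(i)=i\}$. The \emph{outcome} $\gu(i,d)$ of voter $i$ is the guru reached by iterating $d$ from $i$, or $\bot$ if no guru is reached. Each voter $i$ has a strict linear order $\succ_i$ on $\N\cup\{\bot\}$, and these orders form the \emph{profile} $P$. The function $d$ is \emph{Nash-stable}, or an \emph{equilibrium}, if the outcome of every voter $i$ is her favorite element of $\Gu(d)\cup\{i,\bot\}$.

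The \emph{fallback} $f_i$ of voter $i$ is the option she prefers among $i$ and $\bot$. She is an \emph{abstainer} if $f_i=\bot$, and $V$ denotes the set of non-abstainers. She \emph{accepts} the voters of $\Acc(i)=\{j\in\N : j\succ_i f_i\}$. We put $m_i=|\Acc(i)|$ and $m=\sum_i m_i<n^2$.

As noted in \cite{EGP19,EGP20}, preferences below the fallback do not affect equilibria. The input therefore gives, for each voter $i$, her fallback, the number $m_i$, and her \emph{list}: an array containing $\Acc(i)$ from best to worst. Its size is $\Theta(n+m)$. Running times refer to the unit-cost random access machine, with the input already in memory.

\subsection{Delegation-Acceptability Graph and Equilibria}

The \emph{delegation-acceptability digraph} has vertex set $V$ and an arc $(i,j)$ whenever $i$ accepts $j$. A set $K\subseteq V$ is a \emph{kernel} of this digraph (or of $P$, for short) if no member of $K$ accepts another one, and every voter of $V\setminus K$ accepts a member of $K$.

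\begin{theorem}[\cite{EGP19}]\label{th:kernel}
The sets of gurus of the equilibria of $P$ are exactly the kernels of $P$.
\end{theorem}

In an equilibrium with kernel $K$, the outcome of $i$ is her favorite member of $K\cap\Acc(i)$, or $f_i$ if this set is empty. Letting every voter point directly to that outcome gives such an equilibrium. It thus suffices to optimize over kernels.

\subsection{Problems Investigated}

The \emph{dissatisfaction} of a voter is the number of options that she prefers to her outcome. The \emph{voting power} of a guru is the number of voters she represents, herself included. The problems of \cite{EGP20} are the following.

\begin{center}
\fbox{\parbox{13cm}{
\pb{MEMB}: decide whether a given voter of $V$ is a guru in some equilibrium.\\
\pb{MINDIS}: find an equilibrium of minimum total dissatisfaction.\\
\pb{MINMAXVP}: find an equilibrium whose largest voting power is minimum.\\
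\pb{MINABST}: find an equilibrium with the fewest voters of outcome $\bot$.}}
\end{center}

We also solve a more general problem. It covers, for instance, minimizing the dissatisfaction under a limit on voting power.

\begin{center}
\fbox{\parbox{13cm}{
\pb{MINCOST}\\
\emph{INSTANCE:} A profile, costs $c_i(j)$ for $i\in\N$ and $j\in\Acc(i)\cup\{f_i\}$, weights $w_i\ge0$ for $i\in\N$, and capacities $\kappa_b$ for $b\in V$.\\
\emph{SOLUTION:} An equilibrium $d$ in which every guru $b$ represents a total weight of at most $\kappa_b$, if there is one.\\
\emph{MEASURE:} $\sum_i c_i(\gu(i,d))$, to be minimized.}}
\end{center}

With infinite capacities, \pb{MINCOST} contains \pb{MINDIS} and \pb{MINABST}. It also contains \pb{MEMB}: charge $1$ to the given voter unless she votes.

\subsection{Summary of the Results}

Section~\ref{sec:sp} deals with single-peaked profiles and Section~\ref{sec:nearly} with profiles that have $k$ outliers. Table~\ref{tab} compares our bounds with the previous ones. Proofs that are not in the main text are given in full in the appendices.

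\begin{table}[h]
\centering
\scalebox{0.78}{
\begin{tabular}{|l|c|c|c|c|}
\hline
Preferences & \pb{MEMB} & \pb{MINDIS} & \pb{MINMAXVP} & \pb{MINABST}\\
\hline
Single-peaked \cite{EGP20} & $O(n^2)$ & $O(n^3)$ & $O(n^3)$ & $O(n^3)$\\
\hline
Single-peaked, exact & $O(n+m)$ & $\Theta(n+m)$ & $\Theta(n+m)$ & $O(\min\{n+m,\,n\log n\})$\\
\hline
Single-peaked, factor $1+\eps$ & -- & $O(\eps^{-1}n\log^2 n)$ & $O(\eps^{-2}n\log^3 n)^*$ & --\\
\hline
$k\ge1$ given outliers & $O(3^k(n+m))$ & $O(3^k(n+m))$ & $n^{O(k)}$, W[1]-hard & $O(3^k(n+m))$\\
\hline
\end{tabular}}
\caption{Running times when the axis is given. The starred algorithm is randomized.}
\label{tab}
\end{table}

\section{Single-Peaked Preferences}\label{sec:sp}

\subsection{Definition}

As in \cite{EGP20}, the voters are numbered along the axis, and a profile is \emph{Single-Peaked} (SP) if $j\succ_i j'$ whenever $i<j<j'$ or $j'<j<i$.

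For $0\le\theta\le m_i$, let $I_i(\theta)$ consist of $i$ and the first $\theta$ entries of her list. In an SP profile all these sets are intervals. Conversely, lists for which they are all intervals come from an SP profile, obtained by ranking the unacceptable voters by increasing distance. We write $I_i=I_i(m_i)=[l_i,r_i]$.

\begin{obs}\label{obs:access}
In an SP profile, the endpoints of $I_i(\theta)$ can be found in $O(1)$ time. If $a<i<b$ and $i$ accepts both $a$ and $b$, the one she prefers can be found in $O(1)$ time.
\end{obs}

\begin{proof}
If $j$ is the $\theta$-th entry of the list, then $I_i(\theta)$ is $[j,j+\theta]$ when $j<i$ and $[j-\theta,j]$ when $j>i$. The interval $I_i(b-a-1)$ has $b-a$ elements, including $i$. So it contains exactly one of $a$ and $b$, which is the preferred one.
\end{proof}

A voter's favorite acceptable guru is the nearest guru on one of her two sides. Hence a kernel can be turned into an equilibrium in $O(n)$ time.

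\subsection{Equilibria and Optimization}

We first recall the auxiliary digraph of \cite{EGP20}. Add two positions $s=0$ and $t=n+1$, which nobody accepts, and set $r_s=s$ and $l_t=t$. For $0\le a\le n$, let
\[
\psi(a)=\min\bigl(\{r_i : i\in V,\ l_i>a\}\cup\{t\}\bigr).
\]
These values are suffix minima and can be computed in $O(n)$ time. The digraph $\Gaux$ has vertex set $V\cup\{s,t\}$. For $a\ne t$ and $b\ne s$, it has the arc $(a,b)$ when
\begin{equation}\label{eq:arc}
r_a<b,\qquad a<l_b,\qquad b\le\psi(a).
\end{equation}
The first two conditions say that $a<b$ and that neither accepts the other. The third says that no interval $I_i$ with $i\in V$ lies strictly between $a$ and $b$.

\begin{pro}[\cite{EGP20}]\label{pro:path}
An SP profile has at least one kernel, and its kernels are exactly the sets of inner vertices of the $s$--$t$ paths of $\Gaux$.
\end{pro}

Our main result is the following.

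\begin{theorem}\label{th:linear}
For SP profiles, \pb{MINCOST} and \pb{MINMAXVP} are solvable in $O(n+m)$ time. In particular, so are \pb{MINDIS}, \pb{MINABST} and \pb{MEMB}.
\end{theorem}

The arcs of $\Gaux$ join voters who do \emph{not} accept each other, so one might expect many arcs when the lists are short. The first lemma rules this out.

\begin{lemma}\label{lem:sparse}
The digraph $\Gaux$ has at most $4m+2(n+2)$ arcs. It can be built, with sorted adjacency lists, in $O(n+m)$ time.
\end{lemma}

\begin{proof}
Let $\deg(v)$ be the number of voters who accept $v$. We count all pairs of vertices with $a<b\le\psi(a)$. Every vertex strictly between $a$ and $b$ accepts $a$ or $b$, so there are at most $\deg(a)+\deg(b)$ such vertices. Charge the pair to an endpoint $v$ of larger degree. The other endpoint is among the $2\deg(v)+1$ vertices that follow $v$ or the $2\deg(v)+1$ vertices that precede $v$. The number of pairs is thus at most $\sum_v(4\deg(v)+2)\le4m+2(n+2)$. We enumerate them in lexicographic order and test \eqref{eq:arc} for each.
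\end{proof}

For positions $a<b$, let $L(a,b)$ be the set of voters strictly between $a$ and $b$ who accept $a$ and who either do not accept $b$ or prefer $a$ to $b$. Define $R(a,b)$ in the same way with the roles of $a$ and $b$ exchanged. If $a,b,b'$ are consecutive on an $s$--$t$ path, the voters represented by $b$ are those of
\begin{equation}\label{eq:followers}
R(a,b)\cup\{b\}\cup L(b,b').
\end{equation}

\begin{example}
Let five voters have the lists $(2)$, $(1,3)$, $(4,2,1)$, $(5)$ and $(4)$, voter $3$ being the only abstainer. A kernel consists of one of $1,2$ and one of $4,5$. We have $L(2,4)=\emptyset$ and $R(2,4)=\{3\}$, whereas $L(2,5)=\{3\}$ and $R(2,5)=\{4\}$.
\end{example}

Let $\alpha(a,b)$ and $\beta(a,b)$ be the total weights of $L(a,b)$ and $R(a,b)$, and let
\[
\gamma(a,b)=\sum_{i\in L(a,b)}\bigl(c_i(a)-c_i(f_i)\bigr)+\sum_{i\in R(a,b)}\bigl(c_i(b)-c_i(f_i)\bigr).
\]
The cost of an equilibrium is the constant $\sum_i c_i(f_i)$ plus the sum of $\gamma$ along its path.

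\begin{lemma}\label{lem:labels}
The value $\alpha(a,b)$ is nondecreasing in $b$, and $\beta(a,b)$ is nonincreasing in $a$. The labels $\alpha,\beta,\gamma$ of all arcs of $\Gaux$ can be computed in $O(n+m)$ time.
\end{lemma}

\begin{proof}
Let $a<i$ be the $\theta$-th entry of the list of $i$, and let $\tau(i,a)$ be the right endpoint of $I_i(\theta)$. The voters on the right of $i$ whom she prefers to $a$ are $i+1,\dots,\tau(i,a)$. Therefore
\[
L(a,b)=\{i>a : a\in\Acc(i),\ \tau(i,a)<b\},
\]
and this set grows with $b$. Sort the at most $m$ pairs $(a,\tau(i,a))$ by radix sort. For each vertex $a$, merge her pairs with her sorted list of successors, keeping running sums of $w_i$ and of $c_i(a)-c_i(f_i)$. This gives the sums over $L(a,b)$ for all arcs, in $O(n+m)$ time by Lemma~\ref{lem:sparse}. The sets $R(a,b)$ are handled symmetrically.
\end{proof}

By \eqref{eq:followers}, the weight represented by a guru depends on two consecutive arcs. It remains to avoid examining all such pairs of arcs.

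\begin{proof}[Proof of Theorem~\ref{th:linear}]
We process the vertices $b\in V$ from left to right. Let $a_1>\dots>a_p$ be the predecessors of $b$ and put $x_h=\beta(a_h,b)$. For a successor $b'$ of $b$, put $y=w_b+\alpha(b,b')$. On a path through $a_h,b,b'$, guru $b$ represents weight $x_h+y$. By Lemma~\ref{lem:labels}, we have $x_1\le\dots\le x_p$, and $y$ is nondecreasing when the successors are scanned from left to right. Below, an empty minimum is $+\infty$.

For \pb{MINCOST}, let $F(a,b)$ be the least $\gamma$-length of a path from $s$ that ends with the arc $(a,b)$ and whose inner vertices respect their capacities. Then $F(s,b)=\gamma(s,b)$ and
\[
F(b,b')=\gamma(b,b')+\min\{F(a_h,b) : x_h+y\le\kappa_b\}.
\]
The admissible indices $h$ form a prefix of $1,\dots,p$, which can only shrink during the scan. A table of prefix minima and one pointer give all the values $F(b,b')$.

For \pb{MINMAXVP}, use unit weights. Let $H(a,b)$ be the minimum, over paths from $s$ that end with $(a,b)$, of the largest voting power of an inner vertex, with $H(s,b)=0$. Put $\mu_h=\min_{h'\le h}H(a_{h'},b)$. Then
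\[
H(b,b')=\min_h\max\{H(a_h,b),\,x_h+y\}=\min_h\max\{\mu_h,\,x_h+y\}.
\]
The second equality holds because $\mu_h\le H(a_h,b)$ and $\mu_h$ is attained at an index $h'$ with $x_{h'}\le x_h$. Let $h^*$ be the least index with $x_h+y\ge\mu_h$, or $p+1$ if there is none. Since $\mu_h$ is nonincreasing and $x_h$ is nondecreasing, the last minimum is attained at $h^*-1$ or $h^*$. Moreover, $h^*$ can only decrease as $y$ grows, so one pointer suffices again.

In both cases the work at $b$ is linear in the number of arcs incident to $b$, plus a constant. The total is $O(n+m)$ by Lemma~\ref{lem:sparse}. We select the best arc entering $t$ and recover its path from the stored minimizers.
\end{proof}

\subsection{Lower Bounds}

The lists of an SP profile are highly structured, and Observation~\ref{obs:access} shows that much can be learned from a few entries. So the size of the input does not by itself prove that Theorem~\ref{th:linear} is optimal. For two of the criteria, it is.

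\begin{theorem}\label{th:lower}
Let $n$ be large enough and let $n\le M\le n^2$. Consider a randomized algorithm that solves \pb{MINDIS} with probability at least $2/3$ on every SP profile with $n$ voters and $m\le M$. It reads $\Omega(M)$ list entries in the worst case. The same holds for \pb{MINMAXVP}.
\end{theorem}

The proof encodes a $q\times q$ binary matrix in the lists of $O(q)$ voters. The kernels correspond to the columns, and the value of a kernel is a constant plus the sum of its column (Appendix~\ref{app:lower}).

\subsection{Optimization in Sublinear Time}

The lower bound disappears for \pb{MINABST}, and also for the other two problems once a small error is allowed. The following running times do not depend on $m$, which can be of order $n^2$.

\begin{theorem}\label{th:sub}
Let $0<\eps\le1$. Given an SP profile:
\begin{itemize}
\item[(i)] \pb{MINABST} is solvable in $O(n\log n)$ time;
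\item[(ii)] an equilibrium within a factor $1+\eps$ of the optimum of \pb{MINDIS} can be computed in $O(\eps^{-1}n\log^2n)$ time;
\item[(iii)] a randomized algorithm running in $O(\eps^{-2}n\log^3n)$ time returns an equilibrium that, with probability at least $1-1/n$, is within a factor $1+\eps$ of the optimum of \pb{MINMAXVP}.
\end{itemize}
\end{theorem}

Only the objective is approximated; the output is always exactly Nash-stable. For (i) and (ii), we replace each voter by a few intervals that carry a penalty when they contain no guru. For (iii), we count only a random sample of the voters, so that each guru has few sampled followers (Appendix~\ref{app:sub}).

\subsection{Convergence of Dynamics}

A move of voter $i$ changes $d(i)$. It is \emph{improving} if it gives her a strictly better outcome, and it is a \emph{best response} if no move gives her a better one. Best response dynamics can cycle on SP profiles \cite{EGP19,EGP20}. We show that the voters are never trapped in such cycles.

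\begin{theorem}\label{th:dyn}
For every SP profile and every initial delegation function, some sequence of $O(n^2)$ improving best responses ends in an equilibrium.
\end{theorem}

The proof is in Appendix~\ref{app:dyn}. The game is thus weakly acyclic in the sense of Young \cite{You93}, with the usual consequence. Suppose that at each step a uniformly random voter plays a uniformly random improving move, if she has one. This is a finite Markov chain in which the equilibria are absorbing and can be reached from every state. So it converges with probability one. The same holds if she chooses among her improving best responses. We do not claim a polynomial bound on the expected time.

\section{Nearly Single-Peaked Preferences}\label{sec:nearly}

\subsection{Definition}

Some voters may have no place on the axis, such as an expert who is trusted by people of very different opinions.

\begin{definition}
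A profile is \emph{$k$-nearly SP} if there are a set $X$ of $k$ \emph{outliers} and an axis on $\N\setminus X$ such that the SP condition holds for all $i,j,j'\in\N\setminus X$.
\end{definition}

The outliers may have any preferences and may appear anywhere in the preferences of the others. We assume that $X$ and the axis are part of the input. One outlier is enough to destroy all equilibria: three non-abstainers who accept each other cyclically form a $1$-nearly SP profile with no kernel.

\subsection{Equilibria and Optimization}

For every fixed $k$, linear time still suffices for all of the four problems except possibly \pb{MINMAXVP}. That problem remains polynomial, but the degree of the polynomial must grow with $k$ unless $\mathrm{FPT}=\mathrm{W}[1]$.

\begin{theorem}\label{th:nearly}
Let $k\ge1$. For $k$-nearly SP profiles, given with their outliers and axis:
\begin{itemize}
\item[(i)] in $O(3^k(n+m))$ time one can decide whether an equilibrium exists and, if so, solve \pb{MEMB}, \pb{MINDIS} and \pb{MINABST};
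\item[(ii)] \pb{MINMAXVP} is solvable in $n^{O(k)}$ time;
\item[(iii)] \pb{MINMAXVP} is W[1]-hard with respect to $k$, even on profiles that have an equilibrium.
\end{itemize}
\end{theorem}

Once we know which outliers vote, they act as fallbacks for the voters on the axis, and Lemmas~\ref{lem:sparse} and~\ref{lem:labels} apply. The other outliers are assigned to gurus along the path (Appendix~\ref{app:nearly}).

\section{Conclusion and Future Work}

For single-peaked preferences on a given axis, we have reduced the time needed to find optimal equilibria from cubic in the number of voters to linear in the input. This is optimal for the dissatisfaction and for the maximum voting power. The three criteria, which previously shared one bound, turn out to behave differently. Only the abstention can be minimized exactly without reading a constant fraction of a dense profile, and only the voting power is W[1]-hard in the number of outliers (unless $\mathrm{FPT}=\mathrm{W}[1]$).

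Several questions remain. Can Theorem~\ref{th:sub}(iii) be derandomized? Can the base $3$ in Theorem~\ref{th:nearly} be lowered? Do random best responses converge in expected polynomial time on SP profiles?

\appendix

\section{Appendix of Section~\ref{sec:sp}}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\begin{lemma}\label{lem:gadget}
Let $q\ge2$. For each of \pb{MINDIS} and \pb{MINMAXVP}, one can associate with every matrix $x\in\{0,1\}^{q\times q}$ an SP profile on at most $6q$ voters such that:
\begin{itemize}
\item the fallbacks and the sets $\Acc(i)$ do not depend on $x$, and each list entry depends on at most one bit of $x$;
\item there are exactly $q$ kernels $K_1,\dots,K_q$, and the value of $K_p$ is $C+\sum_i x_{ip}$, where $C$ depends neither on $p$ nor on $x$.
\end{itemize}
\end{lemma}

\begin{proof}
When voters are listed by distance, ties are broken to the left. In both constructions every set $I_i(\theta)$ is an interval, so the profiles are SP.

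\medskip\noindent\emph{Voting power.} The axis is
\[
a_q,\dots,a_1,\quad z_1,\dots,z_q,\quad b_1,\dots,b_q,\quad y_1,\dots,y_q,
\]
and the non-abstainers are the $a$'s and the $b$'s.
\begin{itemize}
\item Voter $a_p$ lists the other $a$'s by distance, then $z_1,\dots,z_q$, then $b_1,\dots,b_{p-1}$.
\item Voter $b_p$ lists the other $b$'s by distance, then $z_q,\dots,z_1$, then $a_1,\dots,a_{p-1}$.
\item Voter $z_i$ lists the other $z$'s by distance, then the pairs $\{a_1,b_1\},\dots,\{a_q,b_q\}$, with $a_p$ before $b_p$ if and only if $x_{ip}=0$.
\item Voter $y_i$ lists $y_{i-1},\dots,y_1,b_q,\dots,b_1$.
\end{itemize}
A kernel contains at most one $a$ and at most one $b$. It contains one of each, since $a_1$ accepts no $b$ and $b_1$ accepts no $a$. Neither of $a_p,b_{p'}$ accepts the other exactly when $p=p'$. So the kernels are the sets $K_p=\{a_p,b_p\}$. In $K_p$, the voting powers of $a_p$ and $b_p$ are $2q-\sum_ix_{ip}$ and $2q+\sum_ix_{ip}$, and we take $C=2q$.

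\medskip\noindent\emph{Dissatisfaction.} The axis starts with a block $U$ of $3q-2$ voters and continues with
\[
a_1,\dots,a_q,\quad z_1,\dots,z_q,\quad b_q,\dots,b_1.
\]
Only the $a$'s are non-abstainers, and the $b$'s have empty lists. The block $U$ contains three voters of each type $h\in\{1,\dots,q-1\}$ and one voter of type $q$.
\begin{itemize}
\item Voter $a_i$ lists $a_{i-1},\dots,a_1,a_{i+1},\dots,a_q$.
\item Voter $z_i$ lists the other $z$'s by distance, then the pairs $\{a_q,b_q\},\dots,\{a_1,b_1\}$, with $a_p$ before $b_p$ if and only if $x_{ip}=0$.
\item A voter $u\in U$ of type $h$ lists the $e_u$ members of $U$ on her right by distance, then $a_1,\dots,a_h$.
\end{itemize}
The kernels are the singletons $K_p=\{a_p\}$. In $K_p$, the total dissatisfaction of the $a$'s is $\binom{q-p}{2}+(p-1)(p-2)+q-1$. The dissatisfaction of $z_i$ is $q-1+2(q-p)+x_{ip}$, and that of a voter $u$ of type $h$ is $e_u+\min\{p-1,h\}$. Leave aside the terms $x_{ip}$. When $p<q$ is replaced by $p+1$, the totals of the three groups change by
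\[
3p-q-1,\qquad -2q,\qquad 3(q-p)+1.
\]
These changes sum to zero, which proves the claim.
\end{proof}

The next lemma is a standard bound for unstructured search, included for completeness. Let $\mathcal D$ be the following distribution on $q\times q$ binary matrices: one uniformly random column is zero, and every other column has a single $1$, in an independent uniformly random row.

\begin{lemma}\label{lem:search}
An algorithm that reads at most $Q$ bits of a matrix drawn from $\mathcal D$ names its zero column with probability at most $1/q+4Q/q^2$.
\end{lemma}

\begin{proof}
By fixing its random choices, we may assume that the algorithm is deterministic. Draw a matrix $x^*$ with one random $1$ in every column. Erasing the $1$ of an independent uniformly random column $p$ gives a matrix $x$ with distribution $\mathcal D$. Let $Y$ be the set of columns whose $1$ is read during the run on $x^*$. If $p\notin Y$, the runs on $x$ and $x^*$ coincide. The run on $x^*$ is independent of $p$, so the success probability is at most $1/q+\mathbb E|Y|/q$.

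At most $2Q/q$ columns have $q/2$ or more of their bits read. In a column where fewer than $q/2$ bits have been read, all equal to $0$, the next read finds the $1$ with conditional probability at most $2/q$. Hence $\mathbb E|Y|\le4Q/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let
\[
q=\max\Bigl\{4,\Bigl\lfloor\frac{M}{36n}\Bigr\rfloor\Bigr\},\qquad
\nu=\Bigl\lfloor\min\Bigl\{\frac{n}{6q},\frac{M}{36q^2}\Bigr\}\Bigr\rfloor .
\]
If $M<144n$, then $q=4$ and $\nu\ge\lfloor n/576\rfloor$. Otherwise $q\le n/36$ and $\nu=\lfloor n/(6q)\rfloor\ge6$. In both cases $\nu q^2=\Omega(M)$.

Place side by side $\nu$ profiles from Lemma~\ref{lem:gadget}, built from independent matrices drawn from $\mathcal D$. Add abstainers with empty lists until there are $n$ voters. The result is SP and has $m\le36\nu q^2\le M$. For either criterion, an optimal equilibrium uses the kernel of the zero column in every one of the $\nu$ parts.

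Suppose the algorithm reads at most $Q$ entries. Some part receives at most $Q/\nu$ reads in expectation. By Markov's inequality, it receives more than $6Q/\nu$ reads with probability at most $1/6$. Given one matrix from $\mathcal D$, we can use it for this part, draw the other matrices ourselves, and run the algorithm with a limit of $6Q/\nu$ reads in this part. This finds the zero column with probability at least $1/2$. Lemma~\ref{lem:search} gives $1/2\le1/4+24Q/(\nu q^2)$, so $Q\ge\nu q^2/96=\Omega(M)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sub}}\label{app:sub}

By Observation~\ref{obs:access}, all values $l_i$, $r_i$ and $\psi(a)$ are available in $O(n)$ time. We never build $\Gaux$. The first lemma is a sweep in the style of the dynamic programs for location problems on a line \cite{HT91}, restricted to the arcs \eqref{eq:arc}.

\begin{lemma}\label{lem:penalty}
Suppose we are given a price $\pi_b$ for each $b\in V$, and $J$ intervals of voters, each with a penalty. In $O((n+J)\log n)$ time one can find a kernel $K$ that minimizes the sum of the prices of its members and the penalties of the intervals disjoint from $K$.
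\end{lemma}

\begin{proof}
Let $\mathrm{pen}(a,b)$ be the total penalty of the intervals lying strictly between $a$ and $b$, and let $\pi_t=0$. By Proposition~\ref{pro:path}, the optimum is $D(t)$, where $D(s)=0$ and
\[
D(b)=\pi_b+\min\{D(a)+\mathrm{pen}(a,b) : a\in V\cup\{s\},\ r_a<b\le\psi(a),\ a<l_b\}.
\]
Keep a cell for each $a\in V\cup\{s\}$, initially zero and inactive. For $b=1,\dots,t$, do the following.
\begin{enumerate}
\item For each given interval $[l,b-1]$, add its penalty to all cells $a<l$.
\item Make the active cells be those with $r_a<b\le\psi(a)$ and $D(a)<\infty$. Each cell is switched at most twice in the whole sweep.
\item If $b\in V\cup\{t\}$, let $D(b)$ be $\pi_b$ plus the minimum of the active cells $a<l_b$. If $b\in V$ and $D(b)$ is finite, add $D(b)$ to cell $b$.
\end{enumerate}
In step 3, each active cell $a$ holds $D(a)+\mathrm{pen}(a,b)$, so the recurrence is evaluated correctly. A segment tree performs each range addition, switch and range minimum in $O(\log n)$ time. The kernel is recovered from the minimizers.
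\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sub}(i) and (ii)]
For (i), use zero prices and give penalty $1$ to the interval $I_i$ of each abstainer $i$.

For (ii), let $\theta_0=0$ and $\theta_{h+1}=\lfloor(1+\eps)\theta_h\rfloor+1$. Set $\pi_b=m_b$. For each voter $i$ and each $h\ge1$ with $\theta_h\le m_i$, give penalty $\theta_h-\theta_{h-1}$ to $I_i(\theta_h)$. There are $O(\eps^{-1}n\log n)$ such intervals, and each is found in constant time.

Fix a kernel $K$. A voter $i\in K$ pays no penalty, and her price $m_i$ is her dissatisfaction. Now let $i\notin K$ have dissatisfaction $\delta$. The interval $I_i(\theta)$ is disjoint from $K$ exactly when $\theta\le\delta$. Her penalties thus add up to the largest $\theta_h\le\delta$, and $\delta\le\theta_{h+1}-1\le(1+\eps)\theta_h$. So the total dissatisfaction of every kernel lies between its value in Lemma~\ref{lem:penalty} and $1+\eps$ times that value. The kernel returned by the lemma is therefore within a factor $1+\eps$ of the optimum.
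\end{proof}

\begin{lemma}\label{lem:cap}
Let $Z\subseteq\N$ and let $\kappa\ge1$ be an integer. In $O(\kappa n\log n)$ time one can find a kernel in which every guru represents at most $\kappa$ members of $Z$, or decide that there is none.
\end{lemma}

\begin{proof}
Give weight $1$ to the members of $Z$ and weight $0$ to the other voters. For $v\in V$, consider the members of $Z$ on the right of $v$ who accept $v$. Let $Z^+(v)$ consist of the $2\kappa+1$ nearest ones, or of all of them if there are fewer. Let $\rho_v=\max Z^+(v)$ if $|Z^+(v)|=2\kappa+1$, and $\rho_v=t$ otherwise. Define $Z^-(v)$ and $\lambda_v$ symmetrically on the left, and put $\rho_s=t$ and $\lambda_t=s$. A sweep that keeps $\{i\in Z : l_i\le v<i\}$ in a balanced search tree computes all sets $Z^+(v)$ in $O(\kappa n\log n)$ time. The same holds for the sets $Z^-(v)$.

Call an arc $(a,b)$ \emph{short} if $b\le\rho_a$ and $a\ge\lambda_b$. If an arc of an $s$--$t$ path is not short, then $2\kappa+1$ members of $Z$ strictly between its endpoints accept one of these endpoints. Each of them is represented by one of the two endpoints, so some guru exceeds $\kappa$. We may thus use short arcs only. By Observation~\ref{obs:access}, $\alpha(a,b)$ can be computed from $Z^+(a)$ in $O(\kappa)$ time for any position $b$ with $a<b\le\rho_a$. Likewise, $\beta(a,b)$ can be computed in $O(\kappa)$ time when $\lambda_b\le a<b$.

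Call a path from $s$ \emph{good} if its arcs are short and each of its inner vertices represents weight at most $\kappa$. A vertex is \emph{reached} if a good path ends there. We must decide whether $t$ is reached. For a reached vertex $b\ne s$, let $p(b)$ be the largest vertex that precedes $b$ on a good path. For a reached $b\in V$, let $e(b)$ be the largest integer $x$ such that
\[
b<x\le\min\{\psi(b),\rho_b\}\quad\text{and}\quad\beta(p(b),b)+w_b+\alpha(b,x)\le\kappa,
\]
or $e(b)=b$ if there is none. Put $e(s)=\psi(s)$. Since $\alpha(b,x)$ is nondecreasing in $x$, binary search finds $e(b)$ from $p(b)$ in $O(\kappa\log n)$ time.

Since $\beta(a,b)$ is nonincreasing in $a$, the predecessor $p(b)$ is the best one for extending a good path beyond $b$. So a good path ends with $(b,b')$ if and only if $b$ is reached and
\[
r_b<b'\le e(b),\qquad \lambda_{b'}\le b<l_{b'}.
\]
Sweep $b'$ from left to right, keeping the reached vertices $b$ with $r_b<b'\le e(b)$ in a balanced search tree. Each vertex is inserted and deleted at most once. At a vertex $b'$, find the largest element of the tree that is smaller than $l_{b'}$. If it exists and is at least $\lambda_{b'}$, it is $p(b')$. Otherwise $b'$ is not reached. If $t$ is reached, then $t,p(t),p(p(t)),\dots$ is a good path in reverse order.
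\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sub}(iii)]
We may assume $V\ne\emptyset$, so that the optimum $\mathrm{OPT}$ lies in $\{1,\dots,n\}$. Let $\eta=\eps/4$ and $\mu=\lceil18\eta^{-2}\ln n\rceil$. We describe a test for an integer $W\ge1$. With probability at least $1-n^{-3}$, it either returns a kernel of value at most $(1+\eps)W$ or correctly reports that $\mathrm{OPT}>W$.

If $W\le\mu$, apply Lemma~\ref{lem:cap} with $Z=\N$ and $\kappa=W$. Otherwise, put each voter in $Z$ independently with probability $\mu/W$, and apply the lemma with $\kappa=\lfloor(1+\eta)\mu\rfloor$. For a fixed set $B$ of voters, Chernoff bounds give
\begin{align*}
\Pr[\,|B\cap Z|>\kappa\,]&\le e^{-\eta^2\mu/3}\le n^{-6}&&\text{if }|B|\le W,\\
\Pr[\,|B\cap Z|\le\kappa\,]&\le e^{-\eta^2\mu/2}\le n^{-6}&&\text{if }|B|>(1+\eps)W.
\end{align*}
The second line uses $(1-\eta)(1+4\eta)\ge1+\eta$. By \eqref{eq:followers}, over all kernels there are at most $n^3$ different sets of voters represented by a guru. With probability at least $1-n^{-3}$, neither event occurs for any of these sets. Then every kernel of value at most $W$ meets the requirement of Lemma~\ref{lem:cap}, and every kernel that meets it has value at most $(1+\eps)W$. The test takes $O(\eps^{-2}n\log^2n)$ time.

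We now run a binary search. It maintains integers $W_0<W_1$ with $\mathrm{OPT}>W_0$, and a kernel of value at most $(1+\eps)W_1$. Start with $W_0=0$, $W_1=n$ and any kernel, obtained from Lemma~\ref{lem:penalty}. After at most $\lceil\log_2n\rceil$ tests with fresh samples, we have $W_1=W_0+1\le\mathrm{OPT}$, unless some test failed. This happens with probability at most $1/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:dyn}}\label{app:dyn}

We repeatedly choose an interval with smallest right endpoint and prune backwards at the end, in the spirit of the greedy kernel algorithms of \cite{Pri94,FHJ21}. Here, however, we start from an arbitrary set of gurus, and a guru can be removed only when she wants to leave.

\begin{proof}[Proof of Theorem~\ref{th:dyn}]
First let every abstainer who votes play a best response. From then on, all gurus are in $V$. We use two kinds of moves. To \emph{dismiss} a guru who accepts another guru, let her delegate to her favorite guru. To \emph{appoint} a voter $v\in V$ such that $I_v$ contains no guru, let her vote. Both moves are improving best responses, and they change the set of gurus only by the voter concerned.

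Order the gurus along the axis, with $s$ and $t$ as sentinels. Consecutive gurus $a<b$ are \emph{linked} if $a<l_b$ and $b\le\psi(a)$. The gurus form a \emph{chain} if all consecutive pairs are linked. A guru $b\in V$ with predecessor $a$ is \emph{safe} if $r_b=\psi(a)$. The procedure $\textsc{Repair}(a)$ is as follows.
\begin{enumerate}
\item While the successor of $a$ accepts $a$, dismiss this successor. Let $b$ be the resulting successor.
\item If $b\le\psi(a)$, return $b$.
\item Otherwise $\psi(a)<b\le t$, so some $v\in V$ has $l_v>a$ and $r_v=\psi(a)$. Her interval lies strictly between $a$ and $b$. Appoint $v$, replace $a$ by $v$, and go to step 1.
\end{enumerate}
The procedure terminates because $a$ increases. It returns $t$ or a guru who was present before the call. It changes the set of gurus only strictly between its argument and the returned $b$. Afterwards, all consecutive pairs from its argument to $b$ are linked, and all gurus strictly between the two are safe.

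\medskip\noindent\emph{Phase 1.} Call $\textsc{Repair}(s)$, then call \textsc{Repair} on the returned guru, and so on until $t$ is returned. This yields a chain. Only initial gurus are dismissed, each at most once.

\medskip\noindent\emph{Phase 2.} While some guru $g$ is not safe and accepts her successor, dismiss $g$ and call \textsc{Repair} on her predecessor. The call returns some $b>g$ and restores a chain. The only guru who can become unsafe is $b$. Hence the potential
\[
\Phi=\sum_{v\in V\text{ unsafe guru}}(t-v)
\]
decreases by at least $(t-g)-(t-b)=b-g$. The voters dismissed in this iteration are distinct and lie in $[g,b-1]$, so there are at most $b-g$ of them. As $0\le\Phi\le n^2$, the phase ends after at most $n^2$ dismissals.

\medskip\noindent\emph{Phase 3.} The gurus now form a chain in which every guru who accepts her successor is safe. While there is such a guru, dismiss the rightmost one, $g$. Let $a$ and $b$ be her predecessor and successor. We have $a<g<l_b$ and $b\le r_g=\psi(a)$, so $a$ and $b$ are linked. Only $a$ has a new successor, and only $b$ has a new predecessor. By the choice of $g$, guru $b$ does not accept her successor. If $a$ accepts $b$, then she also accepts $g$, so she was safe and still is. The property is therefore preserved. After at most $n$ dismissals, all consecutive pairs satisfy \eqref{eq:arc}, and the gurus form a kernel $K$.

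\medskip\noindent\emph{Phase 4.} While some voter $i$ does not obtain her favorite element of $K\cup\{i,\bot\}$, let her point directly to it. Since $K$ is a kernel, such a voter is not a guru and does not become one. She is then satisfied for good. An equilibrium is reached after at most $n$ such moves.

\medskip
There are $O(n^2)$ dismissals in total, and the number of appointments exceeds the number of dismissals by at most $n$.
\end{proof}

\section{Appendix of Section~\ref{sec:nearly}}\label{app:nearly}

\subsection{Proof of Theorem~\ref{th:nearly}(i) and (ii)}

We try every set $S\subseteq X\cap V$ in which no member accepts another, as the set of outliers who vote. Put $Y=X\setminus S$.

Define a profile $P_S$ on $\N\setminus X$ as follows. If voter $i$ accepts a member of $S$, let $o_i$ be her favorite one, cut her list just before $o_i$, and make her an abstainer. Then delete all outliers from all lists. Each new list is a prefix of the original list restricted to $\N\setminus X$, so $P_S$ is SP. Its non-abstainers are the voters of $V\setminus X$ who accept no member of $S$. Therefore, for $K\subseteq\N\setminus X$, the set $S\cup K$ is a kernel of $P$ if and only if:
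\begin{itemize}
\item[(a)] $K$ is a kernel of $P_S$;
\item[(b)] no member of $S$ accepts a member of $K$;
\item[(c)] every non-abstainer of $Y$ accepts a member of $S\cup K$.
\end{itemize}
In this case every voter $i\notin X$ has the same outcome in both profiles, except that abstention in $P_S$ stands for $o_i$ whenever $o_i$ is defined. Let $G_S$ be the auxiliary digraph of $P_S$ without the vertices accepted by a member of $S$. Its $s$--$t$ paths correspond to the sets $K$ that satisfy (a) and (b).

\begin{proof}[Proof of (i)]
Use the costs $c_i$ that express \pb{MINDIS} or \pb{MINABST} in $P$. Keep these costs in $P_S$, with abstention costing $c_i(o_i)$ when $o_i$ is defined. By Lemmas~\ref{lem:sparse} and~\ref{lem:labels}, $G_S$ and its labels $\gamma$ are computed in $O(n+m)$ time. The total cost of the voters outside $Y$ is the $\gamma$-length of the path plus a known constant depending on $S$.

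For both criteria, a preferred outcome never costs more. So a voter $y\in Y$ pays the least cost among her available outcomes. Let $e_y$ be the least value of $c_y$ on $S\cap\Acc(y)$, together with $\bot$ if $y$ is an abstainer. Set $e_y=+\infty$ if there is no such option. Build an acyclic digraph on the pairs $(b,T)$, where $b$ is a vertex of $G_S$ and $T\subseteq Y$, with the following arcs:
\begin{itemize}
\item $(a,T)\to(b,T)$ of length $\gamma(a,b)$, for each arc $(a,b)$ of $G_S$;
\item $(b,T)\to(b,T\cup\{y\})$ of length $c_y(b)$, for each $y\in Y\setminus T$ who accepts $b$;
\item $(t,T)\to(t,T\cup\{y\})$ of length $e_y$, for each $y\in Y\setminus T$ with $e_y<\infty$.
\end{itemize}
A path from $(s,\emptyset)$ to $(t,Y)$ describes a set $K$ satisfying (a) and (b), together with one available outcome for each $y\in Y$. Such outcomes exist exactly when (c) holds, and the cheapest ones give the true cost of $Y$. A shortest path thus gives a best kernel of $P$ whose intersection with $X$ is $S$, if there is one.

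The digraph has size $O(2^{|Y|}(n+m))$, and $\sum_{S\subseteq X}2^{k-|S|}=3^k$. This proves the claim for existence, \pb{MINDIS} and \pb{MINABST}. For \pb{MEMB} with voter $v$, try only the sets $S\ni v$ if $v\in X$. Otherwise, delete from $G_S$ all arcs $(a,b)$ with $a<v<b$.
\end{proof}

\begin{proof}[Proof of (ii)]
Besides $S$, guess the outcome $g_y\in\Acc(y)\cup\{\bot\}$ of each $y\in Y$. Discard the guess if, for some $y$, we have $g_y\in Y$, or $g_y=\bot$ and $y\in V$, or $y$ prefers a member of $S$ to $g_y$. Delete from $G_S$ every voter whom some $y$ prefers to $g_y$. For each $g_y$ on the axis, delete the arcs $(a,b)$ with $a<g_y<b$. The remaining $s$--$t$ paths correspond exactly to the kernels of $P$ that agree with the guess.

The voting power of an inner vertex is determined by her two arcs and the guess. The voting power of $x\in S$ is $1+|\{y : g_y=x\}|$ plus one term for each arc $(a,b)$ of the path. This term counts the voters $i$ with $o_i=x$ whose interval in $P_S$ lies strictly between $a$ and $b$. For each bound $W\le n$, we can thus decide whether all voting powers can be kept at most $W$ by a reachability computation. A state consists of the last arc and the vector of partial sums in $\{0,\dots,n\}^S$. There are $n^{O(k)}$ guesses and $n^{O(k)}$ states.
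\end{proof}

\subsection{Proof of Theorem~\ref{th:nearly}(iii)}

\begin{proof}
In \textsc{Unary Bin Packing}, we are given items whose positive integer sizes are written in unary, and we ask whether they fit into $k$ bins of capacity $B$. This problem is W[1]-hard with respect to $k$ \cite{JKMS13}. Let $\Sigma$ be the total size of the items.

Create $k$ outliers $x_1,\dots,x_k$, who are non-abstainers with empty lists. For each item, of size $\sigma$, place a block on the axis. It consists of a left group of $k\sigma$ abstainers, then non-abstainers $u_1,\dots,u_k$, then a right group of $k\sigma$ abstainers. Each group has $\sigma$ voters of each type $j\in\{1,\dots,k\}$.
\begin{itemize}
\item Voter $u_p$ lists the other $u$'s of her block by distance.
\item A left voter of type $j$ lists the members of her group on her right by distance, then $u_1,\dots,u_{j-1}$, then $x_j$.
\item A right voter of type $j$ lists the members of her group on her left by distance, then $u_k,\dots,u_{j+1}$, then $x_j$.
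\end{itemize}
Finally, for each $j$, append to the axis $3k\Sigma$ abstainers who accept only $x_j$. The profile is $k$-nearly SP and has polynomial size.

Its kernels consist of all outliers and one arbitrary $u_p$ from each block. Choosing $u_p$ means putting the item in bin $p$. A left voter of type $j$ is then represented by $x_j$ if and only if $p\ge j$, and a right voter of type $j$ if and only if $p\le j$. So the block gives $2\sigma$ votes to $x_p$ and $\sigma$ votes to every other outlier. The voting power of $x_j$ is therefore $1+(3k+1)\Sigma$ plus the load of bin $j$. A guru inside a block represents at most $2k\sigma+k\le3k\Sigma$ voters. Hence the items fit into the bins if and only if the optimum of \pb{MINMAXVP} is at most $1+(3k+1)\Sigma+B$.
\end{proof}

\end{document}
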